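# A constant-factor approximation algorithm for k-median with unit lower and upper bounds on groups

Claude

*Autonomous unpublished manuscript*

**Abstract** A lower bound on the cluster size hides each client in a crowd, but it does not control who is in the crowd. We study metric $k$-median in which the clients are partitioned into arbitrarily many groups of arbitrary sizes. Each group may be required to have at least one, at most one, or exactly one member in every cluster. We give a randomized polynomial-time algorithm that violates no constraint and whose expected cost is within an absolute constant factor of the optimum. In particular, chromatic $k$-median has a constant-factor approximation. The main tool is a rounding theorem: fractional facilities can be rounded, with exact marginals, so that the total cost of matching them to any list of integer demand and supply vectors grows by only a constant factor in expectation.

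**Keywords** approximation algorithm, $k$-median, lower bounds, chromatic clustering, dependent rounding

## 1 Introduction

The $k$-median problem asks for $k$ facilities in a metric space that minimize the total distance from the clients to their facilities. Its first constant-factor approximation is due to Charikar et al. [1], and a recent preprint claims the optimal ratio $1+2/e+\epsilon$ [2].

Privacy protection restricts the clusters that may be formed. In lower-bounded $k$-median, every cluster must contain at least $B$ clients. Wu et al. [3] gave a $(516+\epsilon)$-approximation by a reduction to capacitated facility location, following Svitkina [4] and Ahmadian and Swamy [5]; see also [6]. However, even a large cluster reveals a sensitive value if its members share that value [7]. This leads to constraints on groups of clients. Rösner and Schmidt [8] required every group to be represented in every cluster, and Li et al. [9] required the members of a cluster to come from distinct groups. Both papers minimize the maximum radius. We consider both kinds of constraint under the $k$-median objective.

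**Definition 1** (Group-bounded $k$-median problem (GBK))**.** We are given clients $\mathcal C$ and facilities $\mathcal F$ located in a metric space, opening costs $f_i\ge0$, an integer $k\ge1$, and a partition of $\mathcal C$ into groups. Each group has a lower bound in $\{0,1\}$ and an upper bound in $\{1,\infty\}$. We must choose $F\subseteq\mathcal F$ with $|F|=k$ and $\phi:\mathcal C\to F$ so that the number of members of each group at each facility of $F$ lies within the bounds of that group. The cost is $\sum_{i\in F}f_i+\sum_{j\in\mathcal C}d(j,\phi(j))$.

Facilities may share a location, and the constraint $|F|\le k$ is handled by trying every cardinality. If all lower bounds are $0$ and all upper bounds are $1$, we obtain the *chromatic $k$-median* problem of Ding and Xu [10].

Algorithms for lower bounds rely on merging clusters, which upper bounds forbid. For chromatic $k$-median, ratios $1+\epsilon$ in Euclidean space [10] and $3+\epsilon$ in general metrics [11] are known in time exponential in $k$. Polynomial-time constant factors are known in two special cases. If each group sits at one point, the problem is fault-tolerant $k$-median [12]. If each group has exactly $k$ members, one group can serve as a template for the others [13]. Roundings for fair clustering [14, 15] violate the bounds additively, and tree embeddings [16] lose a logarithmic factor. To our knowledge, no polynomial-time constant factor was known for chromatic $k$-median in general.

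**Theorem 1.** There is a randomized algorithm with expected polynomial running time that, on every feasible instance of GBK, returns a feasible solution of expected cost $O(1)\cdot\mathrm{OPT}$. The constant is absolute.

The constant is very large, and we do not optimize it. The theorem does not cover finite bounds larger than one. In particular, it does not cover capacitated $k$-median (see [17]).

Theorem 1 follows from a statement about transportation costs.

**Definition 2** (Shipping cost)**.** Let $(V,d)$ be a finite metric space, and let $x\in\mathbb R^V$ have total $x(V)\le0$. Then $T(x)$ is the minimum cost of shipping all of the positive part $x^+$ into the capacities given by the negative part $x^-$.

**Theorem 2.** Let $m\in\mathbb Q^V$ have an integer total. Let $(a_c)$ and $(b_j)$ be lists of integer vectors with $a_c(V)\ge m(V)\ge b_j(V)$, and put
$$\Phi(x)=\sum_cT(x-a_c)+\sum_jT(b_j-x).$$
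In expected polynomial time one can sample an integer vector $M$ such that
$$\lfloor m\rfloor\le M\le\lceil m\rceil,\qquad M(V)=m(V),\qquad \mathbb EM=m,\qquad \mathbb E\,\Phi(M)=O(\Phi(m)).$$

Roundings of this kind were known when there are no $a_c$ and each $b_j$ is supported on one point [12, 18].

The idea is as follows. Each $a_c$ leaves some capacity unused, which we call its slack. It absorbs small rounding errors at any distance within which it has noticeable slack. At shorter distances it is nearly tight, so it is itself a good local rounding of $m$. Section 2 patches these local roundings together. Section 3 turns the result into a flow network that rounds $m$ to multiples of a small constant, and then removes the denominator by a constant number of matchings.

We borrow three ideas. The geometrically decreasing weights are inspired by $K$-divisibility in interpolation theory [19]. The random labeling in Lemma 2 is that of Călinescu et al. [20]. Flows are rounded by the method of Gandhi et al. [21].

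## 2 A sequence of approximate solutions

Negating all vectors exchanges the two lists in Theorem 2. We therefore fix one list $a_1,\dots,a_n$, call its indices *scenarios*, and write $\Phi=\Phi(m)$. If the list is empty, we add $\lceil m\rceil$, which has cost zero. We assume $|V|\ge2$.

Balls $B(v,r)$ are closed, and "Lipschitz" means 1-Lipschitz. By duality, $T(x)$ is the maximum of $\langle\psi,x\rangle$ over Lipschitz $\psi\ge0$. For Lipschitz $h\ge0$, let $T_h(x)$ be the maximum over Lipschitz $\psi$ with $0\le\psi\le h$. It equals the shipping cost when mass may also be discarded at $v$ at unit price $h(v)$.

A *representation* $\mathcal E$ of a vector $x$ is a list of signed point masses, called *ends*, whose sum is $x$. Some ends are joined in pairs of opposite masses. The *length* of an end is the distance to its partner, or $\infty$ if it is single. Define
$$\mathrm{cost}_h(\mathcal E;X)=\sum_{\text{ends at }v\in X}|\text{mass}|\cdot\min\{\text{length},h(v)\},$$
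and omit $X$ when $X=V$. Then $T_h(\pm x)\le\mathrm{cost}_h(\mathcal E)$. Conversely, by duality, some representation has cost at most $2T_h(x)+2T_h(-x)$. To *restrict* $\mathcal E$ to a set, keep the ends in that set; an end that loses its partner becomes single.

A *description* is a triple $(Z,D,\mathcal E)$ in which $Z$ is an integer vector, $D\ge0$ is the *slack*, and $\mathcal E$ represents $m+D-Z$. It is a description *on $X$* if this identity holds at the points of $X$.

**Lemma 1.** Let $h\ge0$ be Lipschitz. Let $D\ge0$ satisfy $D(B(x,9h(x)))\le1/8$ whenever $h(x)>0$.

(a) Every integer vector $y$ satisfies $T_h(y)\le2T_h(y-D)$.

(b) If $(Z,D,\mathcal E)$ and $(Z',D',\mathcal E')$ are descriptions on $\{h>0\}$, then $T_h(D-D')\le3\,\mathrm{cost}_h(\mathcal E)+3\,\mathrm{cost}_h(\mathcal E')$.

*Proof.* (a) Take an integral optimal shipment for $y$, and an optimal $\psi$ with minimum sum. It suffices to prove $\langle\psi,D\rangle\le T_h(y)/2$.

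A *rising step* goes from $u$ to a point $u'$ with $\psi(u')=\psi(u)+d(u,u')$. A *falling step* follows a shipped unit. By complementary slackness it decreases $\psi$ by its length, which is the cost of the unit. Discarding a unit at $p$ counts as a final falling step of length $h(p)=\psi(p)$, ending at value zero.

From every $v$ with $\psi(v)>0$, some simple path of steps reaches value zero. Otherwise the set reachable from $v$ would contain no discarded unit, no unused capacity, and both or neither of the endpoints of each shipped unit. Slightly lowering $\psi$ on this set would preserve feasibility and optimality.

For a prefix of this path, let $R$ be its length and $S$ its falling length. Take the first prefix with $S\ge\psi(v)$ and $S\ge R/4$; the whole path qualifies. Its last step falls from some point $p$ and has length at most $\psi(p)$. If $R',S'$ are the values before that step, then $\psi(p)=\psi(v)+R'-2S'$. If $S'<\psi(v)$, this gives $R'<\psi(p)+\psi(v)$. If $S'<R'/4$, it gives $R'<2\psi(p)$. Hence $R\le3\max\{\psi(p),\psi(v)\}$.

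Thus $B(v,R)$ has radius at least $\psi(v)$, contains a point $x$ with $h(x)\ge R/3$, and contains the origins of units of total cost at least $R/4$. Greedily choose disjoint such balls $B(v_i,R_i)$ by decreasing radius, with corresponding points $x_i$. Every $v$ with $\psi(v)>0$ lies in some $B(v_i,2R_i)\subseteq B(x_i,9h(x_i))$ with $R_i\ge\psi(v)$. Therefore $\langle\psi,D\rangle\le\sum_iR_i/8\le T_h(y)/2$.

(b) Let $E,E'$ be the represented vectors and $y=Z-Z'$. On $\{h>0\}$ we have $y-D\le E'-E$ and $D-D'=y+E-E'$. Apply (a). ∎

**Radii and levels.** Add a dummy point at distance $\operatorname{diam}V$ from all points, with $m=0$ and $a_c=1$ there. This changes no shipping cost under consideration. An optimal shipment for $m-a_c$ that avoids the dummy gives a description with $Z=a_c$. Its slack $\sigma_c$ is the unused capacity, and all its ends are paired. Let $g_c(v)$ be its cost at $v$ with the lengths uncapped, so that $\sum_cg_c(V)\le2\Phi$.

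Let $K$ be a sufficiently large integer constant, $\delta=1/(200K)$, and $L=10^5$. Define
$$\rho_c(v)=\min\{r:\sigma_c(B(v,r))\ge\delta\}.$$
Let $\tau$ be least with $K^\tau>n$. For $0\le t\le\tau$, let $N_t=K^{\tau-t}$, and let $Q_t(v)$ be the $N_t$-th largest of the values $\rho_c(v)$, with $Q_0=0$. Put $Q_{\tau+1}=\infty$. The functions $\rho_c$ and $Q_t$ are Lipschitz. We repeatedly use two facts:

- Fewer than $N_t$ scenarios have $\rho_c(v)>Q_t(v)$.
- For $t\ge1$, at least $N_t/2$ scenarios have $Q_t(v)\le\rho_c(v)\le Q_{t+1}(v)$.

Finally, let $\Gamma_t(\gamma)=\{v:Q_{t-1}(v)<\gamma Q_t(v)\}$.

**Lemma 2.** For $1\le t\le\tau$, one can sample a description $(\bar Z_t,\bar D_t,\bar{\mathcal E}_t)$ on $\Gamma_t(10^{-2})$ such that $\bar D_t(B(v,Q_t(v)/200))\le1/100$ for all $v\in\Gamma_t(10^{-3})$. Moreover, $Y_t=\mathrm{cost}_{Q_t}(\bar{\mathcal E}_t;\Gamma_t(10^{-3}))$ satisfies $\sum_tN_{t-1}\mathbb EY_t=O(\Phi)$.

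*Proof.* Choose a random order of the scenarios and a uniform $\xi\in[1,2]$. Call $c$ *eligible* at $v\in\Gamma_t(10^{-2})$ if $Q_t(v)/\xi\le\rho_c(v)\le\xi Q_{t+1}(v)$. Call it a *candidate* if this holds for $\xi=2$. Let $\ell(v)$ be the first eligible scenario. Then $\Pr[\ell(v)=c]\le2/N_t$. Put
$$\bar Z_t(v)=a_{\ell(v)}(v),\qquad\bar D_t(v)=\sum_c\Pr[\ell(v)=c]\,\sigma_c(v),$$
and set both to zero outside $\Gamma_t(10^{-2})$.

Let $v\in\Gamma_t(10^{-3})$ and $Q=Q_t(v)$. The ball $B(v,Q/200)$ lies in $\Gamma_t(10^{-2})$. A candidate anywhere in it has $\rho_c(v)>0.49Q>Q_{t-1}(v)$. So there are fewer than $KN_t$ such candidates, each with slack less than $\delta$ in the ball. The $\bar D_t$-mass of the ball is therefore at most $2K\delta=1/100$.

For $u$ in this ball, the eligibility of a given scenario differs at $u$ and $v$ with probability $O(d(u,v)/Q)$. If $\ell(v)=c\ne\ell(u)$, then either $c$ is ineligible at $u$, or it is preceded by a scenario eligible at $u$ but not at $v$. In both cases $c$ is first among those eligible at $v$. Consequently,
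$$\Pr[\ell(v)=c\ne\ell(u)]\le O\Big(\frac{d(u,v)}Q\Big)\Big(\frac2{N_t}+KN_t\cdot\frac4{N_t^2}\Big)=O\Big(\frac{d(u,v)}{QN_t}\Big).\tag{1}$$

For two scenarios $c,c'$, let $h(x)=\max_v(Q_t(v)/100-d(x,v))^+$, where $v$ ranges over the points at which both are candidates. Every $x\in\Omega_{cc'}=\{h>0\}$ satisfies $\rho_c(x)>9h(x)$ and
$$Q_{t-1}(x)\le Q_t(x)/40,\qquad 0<Q_t(x)/3\le\rho_c(x)\le3Q_{t+1}(x),\tag{2}$$
and likewise for $c'$. Apply Lemma 1(b) in both directions. It yields a representation of $m+\sigma_{c'}-a_c$ whose $h$-cost is $O((g_c+g_{c'})(\Omega_{cc'}))$.

Let $\ell'$ be an independent copy of $\ell$. Restrict this representation to $\{\ell=c,\ \ell'=c'\}$, sum over $c,c'$, and average over $\ell'$. The result $\bar{\mathcal E}_t$ represents $m+\bar D_t-\bar Z_t$ on $\Gamma_t(10^{-2})$. It is computable, because the averaging involves only the labels of at most two points at a time. By (1),
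$$\mathbb EY_t=O(N_t^{-2})\sum_{c,c'}g_c(\Omega_{cc'}).$$

Fix $c$ and $x$. By (2), fewer than $KN_t$ scenarios $c'$ have $x\in\Omega_{cc'}$. Also, (2) holds for at most two levels. Indeed, if it held for $t$ and $t'\ge t+2$, then $\rho_c(x)\le3Q_{t'-1}(x)\le9\rho_c(x)/40$. Summing proves the lemma. ∎

For $0<q\le Q_\tau(x)$, let $t(x,q)$ be the least $t$ with $Q_t(x)\ge q$. The next lemma glues descriptions of different levels.

**Lemma 3.** Let $(Z_t,D_t,\mathcal E_t)$ be descriptions, and let $\mu_t(x)\ge\mathrm{cost}_{Q_t}(\mathcal E_t;\{x\})$ for $1\le t\le\tau$. Put
$$\nu_c(x)=g_c(x)+\sum_{t:\,Q_{t-1}(x)<\rho_c(x)}\mu_t(x).$$
Then
$$\sum_c\nu_c(V)\le2\Phi+\sum_tN_{t-1}\mu_t(V).\tag{3}$$
Suppose $\rho_c\ge2q>0$ on a set $\Omega$. For some $q'\in[q,2q]$, the vectors $x\mapsto Z_{t(x,q')}(x)$ and $x\mapsto D_{t(x,q')}(x)$ belong to a description on $\Omega$ with $\mathrm{cost}_q(\mathcal E;\Omega)\le3\nu_c(\Omega)$.

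*Proof.* Inequality (3) follows from the first fact about $Q_t$. Choose $q'$ uniformly, and restrict each $\mathcal E_t$ to $\{Q_{t-1}<q'\le Q_t\}$. An end at $x\in\Omega$ can survive only if $Q_{t-1}(x)<\rho_c(x)$ and $q\le Q_t(x)$. It loses a partner at distance $d$ with probability at most $2d/q$. Hence the expected cost is at most $3\nu_c(\Omega)$. ∎

**Theorem 3.** One can sample descriptions $(Z_t,A_t,\mathcal A_t)$, $0\le t\le\tau$, with the following properties.

(i) $A_t(B(v,Q_t(v)/L))\le1/32$ for all $v$.

(ii) For $t\ge1$, we have $A_t(v)\le A_{t-1}(v)$ unless $Q_t(v)>1000\,Q_{t-1}(v)$.

(iii) $\sum_{t\ge1}N_{t-1}\mathbb E\mu_t(V)=O(\Phi)$, where $\mu_t(x)=\mathrm{cost}_{Q_t}(\mathcal A_t;\{x\})+Q_{t-1}(x)|A_t(x)-A_{t-1}(x)|$.

*Proof.* We construct descriptions $(Z_t,D_t,\mathcal E_t)$ and split $D_t=A_t+O_t$ into nonnegative parts. Then $\mathcal A_t$ is $\mathcal E_t$ together with single ends for $-O_t$. Start with $Z_0=\lceil m\rceil$, $A_0=0$, $O_0=\lceil m\rceil-m$, and $\mathcal E_0$ empty. Write $X_t=\mathrm{cost}_{Q_t}(\mathcal E_t)$ and $B_t=\langle Q_t,O_t\rangle$. Below, $C_0$ denotes a constant independent of $K$.

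*Step 1: patching.* Let $U_t=\Gamma_t(\xi_t)$ for a uniform $\xi_t\in[10^{-4},2\cdot10^{-4}]$. Put
$$h(x)=\min\{Q_{t-1}(x)/(9L),\ d(x,V\setminus\Gamma_t(10^{-3}))\}.$$
On $U_t$ the minimum is the first term. Lemmas 1 and 2 give $T_h(\bar D_t-D_{t-1})\le3(X_{t-1}+Y_t)$.

Move $\bar D_t$ according to an optimal shipment, leaving discarded mass in place, and call the result $D'$. Mass at $x$ moves at most $h(x)$. Hence
$$D'(B(v,Q_t(v)/400))\le1/100\quad\text{for }v\in\Gamma_t(10^{-3}).\tag{4}$$
Both the moving cost and $\langle h,(D'-D_{t-1})^+\rangle$ are at most $3(X_{t-1}+Y_t)$.

Adding the moves to $\bar{\mathcal E}_t$ as pairs gives a description on $\Gamma_t(10^{-2})$ with slack $D'$. Define $(Z_t,D_t,\mathcal E_t)$ by restricting this description to $U_t$ and the description of level $t-1$ to $V\setminus U_t$.

The set $U_t$ separates $u$ from $v$ with probability at most an absolute constant times $d(u,v)/Q_t(v)$. Outside $U_t$ we have $Q_t\le10^4Q_{t-1}$. Thus $\mathbb EX_t\le C_0\,\mathbb E(X_{t-1}+Y_t)$. For $K\ge2C_0$, this gives $\sum_tN_{t-1}\mathbb EX_t=O(\Phi)$.

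*Step 2: splitting.* Let $(\hat A,\hat O)$ equal $(D',0)$ on $U_t$ and $(A_{t-1},O_{t-1})$ elsewhere. Initialize $(A_t,O_t)$ to this pair. While some $v$ violates (i), transfer all the mass of $A_t$ in $B(v,Q_t(v)/L)$ to $O_t$. Call the transferred mass a *chunk* with center $v$.

Chunks with $Q_t(v)=0$ cost nothing, and we ignore them. Any other center has $Q_{t-1}(v)\ge5\cdot10^{-5}Q_t(v)$, since otherwise its ball lies in $U_t$ and (4) applies. Hence every point $u$ of the chunk satisfies
$$Q_{t-1}(u)\ge4\cdot10^{-5}Q_t(v).\tag{5}$$

By (4) and induction, $\hat A(B(u,Q_{t-1}(u)/L))\le1/16$ for every $u$. Put $r(u)=Q_{t-1}(u)/(2L)$. Call $u$ *shadowed* if $\hat O(B(u,r(u)))>1/16$, and *exposed* otherwise. An exposed point has $D_t(B(u,r(u)))\le1/8$.

Greedily choose disjoint balls $B(u_i,r(u_i))$ around shadowed points, by decreasing radius. Every shadowed $u$ lies in some $B(u_i,2r(u_i))$ with $r(u_i)\ge r(u)$. So
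$$\sum_{u\text{ shadowed}}Q_{t-1}(u)\hat A(u)\le\sum_iQ_{t-1}(u_i)/16\le2B_{t-1}.$$
Call a chunk *exposed* if more than half of its mass is at exposed points. This exposed mass exceeds $1/64\ge2\delta$. Let $H_t$ be the sum, over the exposed chunks of level $t$, of $Q_t(v)$ times the exposed mass. With (5), we obtain
$$B_t\le C_0B_{t-1}+4H_t.\tag{6}$$

*Step 3: paying for exposed chunks.* Fix a scenario $c$ and an integer power $q$ of two. Let $\mathcal K$ consist of the exposed chunks whose level $t$ and center $v$ satisfy
$$4q\le Q_t(v)<8q,\qquad Q_t(v)\le\rho_c(v)\le Q_{t+1}(v).$$
Let $P$ be the set of their exposed points. In this step, put $h(x)=(10^{-11}q-d(x,P))^+$ and $\Omega=\{h>0\}$.

A point $x$ within distance $q$ of such a center has $3q\le Q_t(x)\le9q$ and $\rho_c(x)\ge3q$. Apply Lemma 3 to the descriptions $(Z_t,D_t,\mathcal E_t)$, using their own costs to define $\nu_c$. Let $D^*$ be the glued slack. Such a point $x$ belongs to no $U_{t'}$ with $t(x,q')<t'\le t$. Therefore $D^*=D_t$ within distance $q$ of the center. For the same reason, distinct chunks of $\mathcal K$ have disjoint supports.

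By (5), $r(u)\ge10^{-10}q$ for $u\in P$, where $r$ is taken at the level of the chunk of $u$. So Lemma 1(b) applies to $D^*$ and gives $\langle h,D^*-\sigma_c\rangle=O(\nu_c(\Omega))$. Moreover, $\sigma_c(\Omega)\le\delta|\mathcal K|$, which is at most half of the exposed mass of $\mathcal K$. Hence $q$ times this exposed mass is $O(\nu_c(\Omega))$.

For fixed $c$, a point $x$ lies in $\Omega$ for only $O(1)$ values of $q$. To see this, note that each such $q$ has a level $t$ with $3q\le Q_t(x)\le9q$ and $3q\le\rho_c(x)\le2Q_{t+1}(x)$. Let $q_1$ be the least such value, with level $t_1$. If $q\ge4q_1$, then $t>t_1$, so $3q\le\rho_c(x)\le2Q_t(x)\le18q$.

Each exposed chunk of level $t$ is counted for at least $N_t/2$ scenarios. By (3) and Step 1, $\sum_tN_t\mathbb EH_t=O(\Phi)$. Now (6) gives $\sum_tN_{t-1}\mathbb EB_t=O(\Phi)$.

*Step 4: the variation of $A_t$.* Splitting contributes at most $B_t$ to $\langle Q_{t-1},|A_t-A_{t-1}|\rangle$. Patching contributes at most $9L\langle h,|D'-A_{t-1}|\rangle$, with $h$ as in Step 1. We have
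$$\langle h,|D'-A_{t-1}|\rangle=2\langle h,(D'-A_{t-1})^+\rangle+\langle h,A_{t-1}-\bar D_t\rangle+\langle h,\bar D_t-D'\rangle.$$
The first and third terms are $O(X_{t-1}+B_{t-1}+Y_t)$ by Step 1. So is the second, by Lemma 1(b) applied to $(Z_{t-1},A_{t-1},\mathcal A_{t-1})$. This proves (iii). ∎

From now on, $\mu_t$ and $\nu_c$ refer to the descriptions of Theorem 3, with $\mu_0=0$. Put
$$\Psi=\Phi+\sum_tN_{t-1}\mu_t(V).$$
Then $\mathbb E\Psi=O(\Phi)$ and $\sum_c\nu_c(V)\le2\Psi$. Define $A^q(u)=A_{t(u,q)}(u)$ if $0<q\le Q_\tau(u)$, and $A^q(u)=0$ otherwise. For $0<q\le q'\le Q_\tau(u)$,
$$|A^q(u)-A^{q'}(u)|\le\sum_{t:\,q\le Q_{t-1}(u)<q'}|A_t(u)-A_{t-1}(u)|.\tag{7}$$

**Lemma 4.** (a) $A^q(B(x,q/(2L)))\le1/16$ for all $x$ and $q$.

(b) The slack $\sigma_c$ can be moved, at cost $O(\nu_c(V))$, to a vector $\sigma'_c$ such that
$$\sum_u\ \sum_{q\le\rho_c(u)}q\,\big(A^q(u)-\sigma'_c(u)\big)^+=O(\nu_c(V)),$$
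where $q$ ranges over any geometric sequence of ratio at least two.

*Proof.* (a) Let $t$ and $t'$ be the least and greatest values of $t(u,q)$ in the ball. By (i), each of $A_t$ and $A_{t'}$ has mass at most $1/32$ there. Suppose $A^q(u)>A_t(u)$. By (ii), some level $t''\in(t,t(u,q)]$ has $Q_{t''}(u)>1000Q_t(u)\ge500q$. Then $Q_{t''}\ge q$ throughout the ball, so $t(u,q)=t'$. Thus $A^q\le A_t+A_{t'}$ on the ball.

(b) Put $A^*(u)=A^{\rho_c(u)}(u)$. We claim that $T_{\rho_c}(A^*-\sigma_c)=O(\nu_c(V))$.

Let $\psi$ be Lipschitz with $0\le\psi\le\rho_c$. A piecewise linear partition of unity in the variable $\rho_c$ writes $\psi=\sum_q\psi_q$ over powers of two. Here $\psi_q$ is nonnegative, $O(1)$-Lipschitz, at most $16q$, and supported on $\{4q<\rho_c<16q\}$. Let
$$h=\min\{q/(18L),\ (\rho_c-2q)^+,\ (18q-\rho_c)^+\}.$$
A fixed positive multiple of $\psi_q$ is admissible for $T_h$. By part (a) and Lemmas 1 and 3, some $q'\in[q,2q]$ satisfies $\langle\psi_q,A^{q'}-\sigma_c\rangle=O(\nu_c(\{h>0\}))$. By (7), the same bound holds for $\langle\psi_q,A^*-A^{q'}\rangle$. The sets $\{h>0\}$ have bounded overlap, which proves the claim.

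Move $\sigma_c$ backwards along an optimal shipment for $A^*-\sigma_c$. The result $\sigma'_c$ satisfies $\langle\rho_c,(A^*-\sigma'_c)^+\rangle=O(\nu_c(V))$. Now use (7) and sum the geometric series. ∎

## 3 The approximation algorithm

Let $\delta'=10^{-8}\delta$, and fix a power of two $\eta\le(\delta')^3$. Phases I–III round $m$ to multiples of $\eta$. Phase IV doubles the unit and is repeated until the vector is integral. We assume $\Phi>0$, since otherwise every rounding between $\lfloor m\rfloor$ and $\lceil m\rceil$ has cost zero.

### 3.1 Phase I: routing the descriptions

The *scales* are $s_0,100s_0,100^2s_0,\dots$, up to a top scale exceeding $10^6\operatorname{diam}V$. Here $s_0>0$ is at most the minimum distance and at most $\Phi/(n|V|)$. Put $\theta=10^{-12}$ and
$$\alpha_{s_0}=0,\qquad\alpha_s=\min\{A^{s/4000},A^{\theta s}\}\quad(s>s_0).$$
Let $W(v,r)$ be the number of scenarios with $\rho_c(v)\ge r$, and let $\omega(v,s)=sW(v,s/40)$. If $s>40Q_{t-1}(v)$, then $\omega(v,s)\le sN_{t-1}$. If $s>40Q_\tau(v)$, then $\omega(v,s)=0$.

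Consider the graph with nodes $(v,s)$, vertical arcs $(v,s)\to(v,100s)$, and horizontal arcs $(u,s)\to(v,s)$ for $d(u,v)\le s$. Flow values may be negative.

**Lemma 5.** One can compute a flow with input $m(v)$ at $(v,s_0)$ that is conserved modulo 1 below the top scale and has the following property. Write its value on the vertical arc leaving $(v,s)$ as $p(v,s)-\alpha_{100s}(v)$, and let $x(v,s)$ be the total absolute horizontal flow at $(v,s)$. Then
$$\sum_{v,s}\omega(v,s)\big(|p(v,s)|+x(v,s)+|\alpha_{100s}(v)-\alpha_s(v)|\big)=O(\Psi).$$

*Proof.* Let $G_t$ be the sum of the pairs of $\mathcal A_t$ whose length is at most $Q_t$ at both ends. Let $R_t$ be the sum of all other ends. Then $T(G_t)$ and $\langle Q_t,|R_t|\rangle$ are $O(\mu_t(V))$, and $m\equiv G_t+R_t-A_t\pmod1$. Hence
$$\Delta_t=(R_{t-1}-A_{t-1})-(R_t-A_t)\equiv G_t-G_{t-1}\pmod 1.$$
With $\chi=\mu_{t-1}(V)+\mu_t(V)$, we have $\langle Q_{t-1},|\Delta_t|\rangle=O(\chi)$.

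We first cancel $\Delta_t$ modulo 1 by moves that are not too short. Scan $V$ by increasing $Q_{t-1}$, and select $v$ unless a selected point lies within $Q_{t-1}(v)$ of it. In that case move $\Delta_t(v)$ to such a point. Add integers at the selected points to make the resulting vector $\Delta'$ nonnegative.

The vector $\Delta'$ is within transportation distance $O(\chi)$ of a known integer vector $y$. Since $\Delta'\ge0$, we have $T(-y)=O(\chi)$, so an integral shipment makes $y$ nonnegative at cost $O(\chi)$. Each unit of $y$ then receives a unit of mass from selected points. Moving it to the nearest selected point at most doubles the transportation distance. So $\Delta'$ becomes integral by moves between selected points of total cost $O(\chi)$.

Give a move from $u$ to $v$ the *size* $\max\{d(u,v),Q_{t-1}(u),Q_{t-1}(v)\}$. Between selected points the size equals the distance. Thus the sum of absolute mass times size, over all our moves, is $O(\chi)$.

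On the vertical arc leaving $(v,s)$, put $R_t(v)-A_t(v)$, where $t=t(v,s/40)$, or $t=\tau$ if this is undefined. Modulo 1, this releases $\Delta_t(v)$ at the first scale above $40Q_{t-1}(v)$. Route each move between these release nodes: up to the first scale above 40 times its size, across, and down. The flow is now conserved modulo 1.

The routes of level $t$ contribute $O(N_{t-1}\chi)$ to the sum, and so does $R_t$, by geometric summation. At nodes of positive weight, the remaining terms are $A^{s/40}-\alpha_{100s}$ and $|\alpha_{100s}-\alpha_s|$. For $s>s_0$, (7) bounds them by a constant times the sum of $|A_t-A_{t-1}|$ over the levels with $\theta s\le Q_{t-1}<s/40$. They contribute $O(\Psi)$. For $s=s_0$, they contribute $O(s_0n|V|)=O(\Phi)$. ∎

### 3.2 Phase II: consolidating the flow

We merge nodes so that few arcs need to be rounded near any one place.

**Hubs.** At scale $s_0$, every point is a hub. For $s>s_0$, scan the hubs $x$ of scale $s/100$ by increasing $W(x,s/20)$. If an already chosen hub of scale $s$ lies within distance $s$ of $x$, make it the parent of $x$. Otherwise choose $x$ as a hub of scale $s$ and as its own parent. Hubs of scale $s$ are more than $s$ apart. The ancestor $\pi_s(v)$ of $v$ at scale $s$ satisfies
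$$d(v,\pi_s(v))\le2s,\qquad W(\pi_s(v),s/20)\le W(v,0.03s).\tag{8}$$

**Cells.** For $s>s_0$, let $r_s=400\theta s$ and partition $V$ as follows.

1. While the unassigned points of some ball of radius $r_s$ have $\alpha_s$-mass at least $\delta'$, make them a *small cell*, centered at the center of the ball.
2. Repeat with radius $s/10$ to form *large cells*.
3. Make every remaining point a cell by itself.

An *atom* is a small cell, or a single point outside the small cells. Let $P_s(u)$ be the cell of $u$. Let $z_s(u)$ be its center if the cell is small, and $u$ otherwise.

We have $3r_s\le s/(8000L)$. By Lemma 4(a), a ball of radius $r_s$ therefore meets at most $1/\delta'$ small cells. Its other points have total $\alpha_s$-mass less than $\delta'$.

**The network.** The nodes are the hubs of all scales and two nodes $P^-,P^+$ for each cell. Map the flow $p$ and the horizontal flow of Lemma 5 through $(v,s)\mapsto\pi_s(v)$. This gives flow on *tree arcs*, from hubs to their parents, and on *cross arcs*, between hubs of one scale.

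For each point $u$ and each scale $s$ below the top, send the negatives of the following amounts on four *slack arcs*. Parallel arcs are merged.

| Arc | Amount of $u$ |
|---|---|
| $P_s(u)^+\to P_{100s}(u)^-$ | $\min\{\alpha_s(u),\alpha_{100s}(u)\}$ |
| $P_s(u)^+\to\pi_s(z_s(u))$ | $(\alpha_s(u)-\alpha_{100s}(u))^+$ |
| $\pi_s(z_{100s}(u))\to P_{100s}(u)^-$ | $(\alpha_{100s}(u)-\alpha_s(u))^+$ |
| $P_{100s}(u)^-\to P_{100s}(u)^+$ (the *cell arc*) | $\alpha_{100s}(u)$ |

The first two arcs are absent for $s=s_0$. Connect the hubs in the second and third rows to $\pi_s(u)$ by cross arcs carrying the corresponding flow. Every node now has an integer imbalance. For the unique top hub, this follows from $m(V)\in\mathbb Z$.

Cross arcs of scale $s$ have length at most $5s$. Give a hub $x$ of scale $s$ the weight $sW(x,s/20)$. A tree arc gets the weight of its tail, and a cross arc gets the sum of the weights of its ends. By (8), Lemma 5 and $r_{100s}\le0.005s$,
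$$\sum_{\text{tree and cross arcs}}\text{weight}\cdot|\text{flow}|=O(\Psi).\tag{9}$$

Cancel cycles of cross arcs without increasing (9), and delete the cross arcs with zero flow. The remaining ones form a forest. Root its components. Each hub then *owns* at most two arcs: its outgoing tree arc and the cross arc towards its root.

### 3.3 Phase III: rounding to multiples of $\eta$

**Lemma 6.** Suppose that all inputs and arc values of the network are randomly rounded to neighboring multiples of $\eta$, preserving their expectations and all imbalances. Then the rounded input $M$ satisfies $\sum_c\mathbb E\,T(M-a_c)=O(\Psi)$.

*Proof.* Fix $c$, and write $\sigma'=\sigma'_c$ and $\rho=\rho_c$. By Lemma 4(b),
$$T(M-a_c)\le T(M-m-\sigma')+O(\nu_c(V)).$$
Fix an outcome of the rounding and a Lipschitz $\psi\ge0$. Let $\varepsilon_e$ be the rounding error on arc $e$. On a slack arc of total amount $b$, we have $\varepsilon_e\le\min\{\eta,b\}$.

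*Potentials.* Give a node of scale $s$ with center $x$ the potential $(\psi(x)-js)^+$. Here $j=100$ for nodes $P^-$, $j=200$ for nodes $P^+$, and $j=300$ for hubs. Let $\lambda_e$ be the potential of the tail of $e$ minus that of its head.

Let *step $s$* consist of the arcs owned by hubs of scale $s$ and the arcs in the table for $s$. In this step $|\lambda_e|\le4\cdot10^4s$, and $\lambda_e\ge0$ except possibly on cross arcs.

Let the slack $\sigma'(u)$ pass through the cell arcs of $u$ at all scales. Between two cell arcs, it uses the first arc of the table up to the amount of $u$ there. The remainder uses the second or third arc, if $u$ has a positive amount on one of them; at most one does. Where no arc is available, it jumps to its next node. Potentials never increase along these routes. Let $\sigma'(e)$ be the total slack that uses $e$. Since errors are conserved at every node, telescoping gives
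$$\langle\psi,M-m-\sigma'\rangle\le\sum_e\lambda_e\big(\varepsilon_e-\sigma'(e)\big)+O(s_0|V|).\tag{10}$$

*Deficits and reserves.* Put $w_s(X)=\sigma'(X)-\min\{\eta,\alpha_s(X)\}$. For a cell $P$ with atoms $a$, we have $w_s(P)\ge\sum_aw_s(a)$. So its cell arc satisfies
$$\varepsilon_e-\sigma'(e)\le-w_s(P)\le\sum_aw_s(a)^--\tfrac12\sum_aw_s(a)^+-\tfrac12w_s(P)^+.$$
Call the first sum the *deficit* of the arc. The two subtracted quantities are its *atom reserve* and *cell reserve*. The deficit of any other slack arc is $(\varepsilon_e-\sigma'(e))^+$.

The deficits and owned arcs of step $s_0$ contribute $O(s_0|V|)$ to (10). For $s>s_0$, we use the reserves of scale $s$ to pay for step $s$.

Call $u$ *near* if $\rho(u)<100\theta s$. Set $\beta_s(u)=0$ for near points, and
$$\beta_s(u)=\big(\max\{\alpha_s(u),\alpha_{100s}(u)\}-\sigma'(u)\big)^+$$
for the others. Let $\zeta_s(u)$ be the mass of $\sigma_c(u)$ that moves at least $100\theta s$ in forming $\sigma'$. Lemma 4(b) gives
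$$\sum_ss\,(\beta_s(V)+\zeta_s(V))=O(\nu_c(V)).\tag{11}$$

Choose a maximal set of near points at pairwise distances greater than $r_s$, and call them *anchors*. Assign every near point to an anchor within distance $r_s$.

The deficit of a slack arc other than a cell arc is at most the $\beta_s$-mass of its points plus $\min\{\eta,b'\}$, where $b'$ is the amount contributed by near points. The same bound holds for each atom of a cell arc. Group the near points of one anchor by their small cells at scales $s$ and $100s$. Each row of the table has at most $(\delta')^{-2}$ such groups, each contributing at most $\eta$. Points outside the relevant small cells contribute at most $2\delta'$ to the first row and $\delta'$ to each other row. Hence the deficits of step $s$ total at most $4\beta_s(V)$ plus $9\delta'$ per anchor.

For an anchor $x$, let $B_x=B(x,200\theta s)$. These balls are disjoint, and $\sigma'(B_x)\ge\delta-\zeta_s(B_x)$. For each atom $a$, allot to $x$ the share $(\sigma'(a\cap B_x)-\min\{\eta,\alpha_s(a)\})^+$ of $w_s(a)^+$. The shares of an atom sum to at most $w_s(a)^+$. The total share of $x$ is at least
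$$\delta-\zeta_s(B_x)-\delta'-\eta/\delta'\ge\delta/2-\zeta_s(B_x).\tag{12}$$

Next consider a hub $x$ of scale $s$ with $\rho(x)<s/20$. The arcs it owns have total absolute error at most $2\eta$. The balls $B(x,s/3)$ of distinct hubs are disjoint.

- If $B(x,s/3)$ contains a near point, charge this error to the anchor of that point. No anchor is charged by two hubs.
- Otherwise, suppose $B(x,s/10)$ meets a small or large cell $P$. Then $P\subseteq B(x,s/3)$ and $w_s(P)\ge\delta'-\eta-\beta_s(P)$.
- In the remaining case, the cells meeting $B(x,s/10)$ are single points of total $\alpha_s$-mass less than $\delta'$. Their values $w_s$ sum to at least $\delta-\delta'-\zeta_s(B(x,s/20))$.

In the last two cases, we charge the error to the cells contained in $B(x,s/3)$. They satisfy
$$\sum_Pw_s(P)^+\ge\delta'/2-(\beta_s+\zeta_s)(B(x,s/3)).\tag{13}$$

A charge matters only if its arc has $\lambda_e\ne0$. In that event one end of the arc has positive potential, which forces $\psi(x)\ge190s$ at the charged anchor or hub $x$. All cell arcs used in (12) or (13) for $x$ then have $\lambda_e\ge s$. Our constants satisfy
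$$4\cdot10^4(9\delta'+2\eta)\le\delta/4,\qquad4\cdot10^4\cdot2\eta\le\delta'/4.$$
So the atom reserves pay the charges to anchors, and the cell reserves pay the remaining charges, up to $O(s(\beta_s(V)+\zeta_s(V)))$.

*Summation.* By (10) and (11),
$$T(M-a_c)=O\Big(\nu_c(V)+s_0|V|+\sum s|\varepsilon_e|\Big).$$
The last sum is over the arcs owned by hubs $x$, of any scale $s$, with $\rho_c(x)\ge s/20$. Unbiased rounding of a value $f$ to neighboring multiples of $\eta$ has expected absolute error at most $2|f|$. Summing over $c$ and using (9) proves the lemma. ∎

**Theorem 4.** One can sample $M\in\eta\mathbb Z^V$, with each coordinate a multiple of $\eta$ neighboring $m(v)$, such that $M(V)=m(V)$, $\mathbb EM=m$, and $\mathbb E\,\Phi(M)=O(\Phi(m))$.

*Proof.* Build one network for $m$ and the $a_c$, and another for $-m$ and the $-b_j$. Replace their inputs at $v$ by a single arc of value $m(v)$ from the second network to the first. All imbalances are integers.

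The arcs whose values are not multiples of $\eta$ therefore contain an undirected cycle, unless there are none. Push flow around this cycle until some value reaches a multiple of $\eta$, choosing the direction at random so that the expected change is zero [21]. Repeating this gives a rounding to which Lemma 6 applies in both networks. Conservation gives $M(V)=m(V)$. Finally, $\mathbb E\Psi=O(\Phi)$. ∎

### 3.4 Phase IV: doubling the unit

**Theorem 5.** Theorem 2 holds when $2m$ is integral.

*Proof.* Let $S_0$ be the set of points at which $m$ is not integral. Its size is even. For the list $(a_c)$, we find a perfect matching of $S_0$ with the following property: rounding one point of each pair up and the other down, in any way, gives $\sum_cT(M-a_c)=O(\Phi)$. We do the same for the other list. The union of the two matchings is bipartite, and a fair coin chooses the side that is rounded up. This proves the theorem.

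*The matching.* Choose half-integral optimal shipments. Then $\rho_c(v)$ is the distance from $v$ to the support of $\sigma_c$, and each point of this support has slack at least $1/2$.

In round $t=1,\dots,\tau$, compute a minimum-cost matching of $S_{t-1}$ in which a point $p$ may stay unmatched at penalty $10Q_t(p)$. Let $J_t$ be its cost, including penalties, and let $S_t$ be the set of unmatched points. Finally, pair $S_\tau$ arbitrarily. By optimality, distinct points $p,p'\in S_t$ satisfy
$$d(p,p')\ge10(Q_t(p)+Q_t(p')).\tag{14}$$

To bound $J_t$, fix an outcome of Theorem 3 with $\Psi=O(\Phi)$. The integer vector $y=2(Z_t-m)$ is odd exactly on $S_0$. Let $h=Q_t/(9L)$. Lemma 1(a), with $D=2A_t$, gives $T_h(y)\le4\mu_t(V)$. Also $T_h(-y)\le2\mu_t(V)$, because $A_t\ge0$. Hence $y$ has an integral shipment of cost $O(\mu_t(V))$ in which units of either sign may be discarded at price $h$.

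View the shipped units as edges and the discarded units as half-edges. Add the pairs of the earlier rounds. The points of odd degree are now exactly $S_{t-1}$. Decompose the graph into paths and cycles, and shortcut the paths. Since $10Q_t$ is 10-Lipschitz,
$$J_t\le O(\mu_t(V))+10\sum_{i<t}J_i.$$
For $K\ge22$, it follows that $\sum_tN_{t-1}J_t=O(\Phi)$.

*The cost of a scenario.* Fix $c$. A point $p$ *exits* at the least $t\ge0$ with $p\in S_t$ and $\rho_c(p)\le Q_t(p)$, if there is one. It then claims a nearest point of the support of $\sigma_c$.

Suppose $p\ne p'$ claim the same point and exit in rounds $t\le t'$. By (14), $10\rho_c(p)\le d(p,p')\le\rho_c(p)+\rho_c(p')$. Thus
$$0<d(p,p')\le2Q_{t'}(p').\tag{15}$$
By (14) again, $p\notin S_{t'}$. So $t<t'$, and $p$ was matched in a round $i\le t'$. We say that $p'$ *evicts* $p$.

Each slack point has at most one claimant that is not evicted. If the rounded-up point of a pair is such a claimant, ship its excess to the slack it claimed. Otherwise ship the excess to its partner. This bounds $T(M-m-\sigma_c)$.

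A point $p\in S_t$ exits in round $t\ge1$ for fewer than $N_{t-1}$ scenarios, and then ships over distance at most $Q_t(p)$. Exits in round zero are free. Shipments to slack therefore cost $O(\sum_tN_{t-1}J_t)$ over all scenarios.

Let $p$ be matched in round $i$. It fails to exit for fewer than $N_{i-1}$ scenarios. For each $t'\ge i$, at most one $p'\in S_{t'}$ satisfies (15), by (14). That point exits in round $t'$ for fewer than $N_{t'-1}$ scenarios. Hence $p$ ships to its partner for at most $3N_{i-1}$ scenarios. Points of $S_\tau$ always exit and are never evicted. So shipments to partners also cost $O(\sum_tN_{t-1}J_t)$.

Adding the original shipments gives $\sum_cT(M-a_c)=O(\Phi)$. ∎

### 3.5 Putting the phases together

*Proof of Theorem 2.* Apply Theorem 4. If the current vector consists of multiples of $\beta<1$, divide it and both lists by $2\beta$, apply Theorem 5, and scale back. After $\log_2(1/\eta)=O(1)$ repetitions the vector is integral. Each repetition preserves the marginals, the total, and the bounds $\lfloor m\rfloor$ and $\lceil m\rceil$. Each multiplies the expected cost by a constant. The numbers of levels and scales are polynomial in the input size, and every step is a greedy, matching, or flow computation. ∎

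*Proof of Theorem 1.* The instance is feasible exactly when $k\le|\mathcal F|$, every group with lower bound one has at least $k$ members, and every group with upper bound one has at most $k$ members.

Let $V$ be the set of locations, and let the integer vector $M$ count the open facilities. For a group, let $a$ count its members, and let $e_j$ be the unit vector at the location of client $j$. Groups can be assigned independently, at the following optimal costs.

- If the upper bound is one, the cost is $T(a-M)$. If the lower bound is also one, the group has $k$ members and that bound holds automatically.
- If the group has no constraint, the cost is $\sum_jT(e_j-M)$.
- If it has only a lower bound, the cost is at least each of $T(M-a)$ and $\sum_jT(e_j-M)$, and at most their sum. Indeed, we can match a distinct member to every facility and send the others to their nearest facilities.

Let $\Phi$ be the sum of all these terms. It lies between the optimal connection cost and twice that cost.

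Let $f_v(z)$ be the cost of the $z$ cheapest facilities at $v$, interpolated linearly between integers. This function is convex. By linear programming, minimize $\sum_vf_v(m(v))+\Phi(m)$ subject to $m(V)=k$, with $m(v)$ between zero and the number of facilities at $v$. The minimum is at most $2\,\mathrm{OPT}$.

Round $m$ by Theorem 2, open the $M(v)$ cheapest facilities at each $v$, and assign the groups as above. Exactly $k$ facilities are opened, and all bounds hold. The expected opening cost is unchanged, and the expected connection cost is $O(\Phi(m))$. ∎

## 4 Conclusion

We have given a constant-factor approximation for $k$-median with unit lower and upper bounds on any number of groups, including chromatic $k$-median. The rounding theorem behind it applies to any sum of shipping costs to and from integer vectors.

Integrality of those vectors is essential to our proof. A lower bound of $B$ clients per cluster corresponds to a supply vector with entries in $\frac1B\mathbb Z$. Combining such a bound with the chromatic constraint gives the $k$-median version of the diversity problem of Li et al. [9]. We leave a constant factor for that problem open.
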